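# The attainable accuracy in the optimization of probability functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Maximization of a probability function $F(x)=\mathbf P\{f(x,\omega)\ge0\}$, $x\in\mathbb R^n$, from $N$ observations of $\omega\in\mathbb R^m$ is studied. The function $f$ is known, jointly concave and Lipschitzian in $x$. The measure is unknown and α-concave with $0\le\alpha<1/m$. The function $F$ is bounded away from zero, and the values of $f$ do not concentrate near zero. For every fixed $m$ the minimax error is found as a function of $N$, $n$ and the Lipschitz parameter, up to constant factors. For a fixed Lipschitz parameter, the order $N^{-1/3}$ given by Norkin's smoothed quasi-gradient method is the best possible if and only if $m\ge5$ and $N=O(n^{3/2})$. For $m\le3$ the error has order $N^{-1/2}$ for every $n$. For log-concave measures with $m\ge n$, the sample size needed for high accuracy is proportional to $\sqrt n$. Only observations are counted, and computation is unrestricted.

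**Keywords:** probability function, α-concavity, minimax lower bound, sample average approximation, stability of the Prékopa inequality.

## Contents

1. Introduction
2. Properties of nearly optimal solutions
3. Approximation of the feasible set
4. Optimization of the probability function from observations
5. Conclusions

## 1 Introduction

A decision under uncertainty is often judged by the probability that it meets a requirement. When the distribution of the random factors is unknown, this probability has to be maximized on the basis of observations. Two dimensions enter the problem: the number $n$ of decision variables and the number $m$ of random factors. They can be very different.

**Example 1.1** *(Stocks with separate demands). Stocks $x_1,\dots,x_n$ are prepared for demands $\omega_1,\dots,\omega_n$. The plan succeeds if no shortage or surplus exceeds a tolerance $b$. Here $m=n$ and*
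$$f(x,\omega)=b-\max_i|\omega_i-x_i|.$$

**Example 1.2** *(Stocks with common factors). If the demands are linear functions of a few factors $\omega\in\mathbb R^m$, then*
$$f(x,\omega)=b-\max_i|\langle v_i,\omega\rangle-x_i|.$$

Both functions are jointly concave, and all our lower bounds come from these two examples.

Prékopa [19] and Borell [3] developed the theory by which such probability functions inherit the concavity of the measure. Norkin [18] smoothed the indicator of success, showed that concavity properties survive, and estimated the rate of a stochastic quasi-gradient method for the smoothed problem. After the smoothing width is tuned, his estimate gives an error of order $N^{-1/3}$ for the original problem in all dimensions (Remark 4.1).

Covering arguments, as in Luedtke and Ahmed [15], give the order $\sqrt{n/N}$, up to a logarithm, for maximization of the empirical probability. Kur, Dagan and Rakhlin [11] proved uniform convergence over convex sets at the rate $N^{-2/(m+1)}$ for log-concave measures and $m\ge4$, which gives a third estimate. Bardakci et al. [1] studied stochastic approximation for special probability functions. For the related scenario approach, Zhang et al. [22] and Lauer [12] reduced the dependence on $n$ by using structure or margins. For convex losses, Carmon, Livni and Yehudayoff [6] showed that empirical minimizers do better than uniform convergence suggests. We find a similar effect for the nonconvex indicator loss.

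In this paper we determine how far these estimates can be improved. Let $\Lambda\ge1$ be the dimensionless Lipschitz parameter of Section 2.1, and put
$$\epsilon_1=\Big(\frac{\Lambda^2}{N}\Big)^{1/3},\quad \epsilon_2=\Big(\frac{\Lambda\sqrt n}{N}\Big)^{1/2},\quad \epsilon_3=N^{-2/(m+1)},\quad \epsilon_4=\Big(\frac{n^{(m-2)/(m-1)}}{N}\Big)^{2/3}.\tag{1.1}$$
Under assumptions (A1)–(A3) below, for fixed $m\ge3$ the minimax error has the exact order
$$N^{-1/2}+\min(\epsilon_1,\epsilon_2,\epsilon_3,\epsilon_4).$$
The upper bounds $\epsilon_1$ and, for $m\ge4$, $\epsilon_3$ follow from the work just cited. To our knowledge the bounds $\epsilon_2$ and $\epsilon_4$, the bound without a logarithm for $m=3$, and the matching lower bound for fixed $m$ are new.

The term $\epsilon_4$ has a geometric source. Two nearly optimal success sets give near equality in the Prékopa inequality, and this forces their boundaries to be nearly parallel.

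## 2 Properties of nearly optimal solutions

### 2.1 Notations

Let $f:\mathbb R^n\times\mathbb R^m\to\mathbb R$ be measurable. Put $H(x)=\{\omega\mid f(x,\omega)\ge0\}$ and $F(x)=\mathbf P(H(x))$. We use the following assumptions.

**(A1)** The set $X\subset\mathbb R^n$ is convex and compact, of diameter at most $R$. The function $f$ is concave and $L$-Lipschitzian in $x$ for the Euclidean norm.

**(A2)** $\mathbf P\{|f(x,\omega)|\le t\}\le Bt$ for all $x\in X$ and $t>0$. Moreover $BLR\le\Lambda$, where $\Lambda\ge1$.

**(A3)** The function $f$ is jointly concave, $\mathbf P$ is α-concave and has a density, and $F\ge\delta$ on $X$. Here $0\le\alpha<1/m$ and $0<\delta\le3/4$.

For sets $K_0,K_1$ write $K_\lambda=(1-\lambda)K_0+\lambda K_1$. Recall that $\mathbf P$ is α-concave if $\mathbf P(K_\lambda)$ is always at least the weighted power mean of order α of $\mathbf P(K_0)$ and $\mathbf P(K_1)$. Under (A3) the measure, its density and $F$ are log-concave. A density equal to the β-th power of a concave function on a convex support, $\beta>0$, generates a $1/(m+\beta)$-concave measure [3].

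In proving upper bounds we translate and rescale so that $0\in X$, $R=B=1$ and $L=\Lambda$. Put
$$d(x,y)=\mathbf P(H(x)\triangle H(y)),\qquad d^+(x,y)=\mathbf P(H(x)\setminus H(y)).$$
By (A1) and (A2), $d(x,y)\le\Lambda|x-y|$, so $F$ has a maximizer $x^*$. Put
$$\Delta(x)=F(x^*)-F(x),\qquad S_r=\{x\in X\mid\Delta(x)\le r\}.$$
Then
$$d(x,y)\le2d^+(x,y)+\Delta(x),\qquad\Delta(y)\le d^+(x^*,y).\tag{2.1}$$

Let $\mathcal H(r,u)$ be the logarithm of the smallest size of an $18u$-net of $(S_r,d)$ consisting of points of $S_r$. Sums over scales run over the dyadic numbers $2^{-j}$. The letters $c,C$ denote positive constants. They are absolute in Sections 3.1 and 3.2, and may depend on $m$ and δ in the rest of Section 2 and in Section 3.3.

### 2.2 Log-concave measures

For the rest of Section 2 assume (A1)–(A3) and $m\ge3$. After an affine change of ω, the measure has mean zero and identity covariance. Its upper semicontinuous density then satisfies
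$$p(\omega)\le C_0e^{-|\omega|/C_0},\tag{2.2}$$
where $C_0$ depends only on $m$ (Kim and Samworth [10]).

The convex set $D_t=\{p\ge t\}$ lies in the ball of radius $C_0\ell_t$, where $\ell_t=\ln(2C_0/t)$. By (2.2) we can fix $t_0=t_0(m,\delta)>0$ with $\mathbf P\{p<t_0\}\le\delta/4$.

Each $H(x)\cap D_{t_0}$ is convex, with volume at least $c$ and diameter at most $C$. It therefore contains a ball of radius $2\rho$, where $\rho=\rho(m,\delta)>0$. Take balls $U\subset D_{t_0}$ of radius ρ with centres in a fixed finite ρ-net. Then $X$ is covered by at most $C$ of the convex sets
$$X_U=\{x\in X\mid U\subset H(x)\}.$$
When working with one such ball we move its centre to the origin. This only changes $C_0$.

**Lemma 2.1** *If convex sets $K_0,K_1$ have a common point in $D_{t_0}$, then*
$$\mathbf P(K_0\setminus K_\eta)\le C\eta\,\mathbf P(K_0\setminus K_1),\qquad0<\eta\le1.$$

**Proof.** Since $K_\eta\supset K_0\cap K_1$, we may assume $\eta\le1/2$. Use polar coordinates at the common point. On the ray with direction θ, let the two sets end at distances $a_0$ and $a_1$. The ray contributes nothing unless $a_1<a_0<\infty$. In that case $K_0\setminus K_\eta$ meets it inside $[a_0-\eta(a_0-a_1),a_0]$.

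The map $s\mapsto s'=a_0-(a_0-s)/(2\eta)$ sends this interval into $[a_1,a_0]$, and $s/2\le s'\le s$. By quasi-concavity,
$$p(s'\theta)\ge\min(t_0,p(s\theta))\ge(t_0/C_0)\,p(s\theta).$$
Hence $p(s\theta)s^{m-1}\le Cp(s'\theta)s'^{\,m-1}$. Change variables and integrate over θ. ∎

### 2.3 Stability of the Prékopa inequality

Fix a ball $U$ as above. For a unit vector $v$, let $Q\subset v^\perp$ be a centred cube of half-side $\rho/(2\sqrt m)$, and let $\Pi_v=\{y+sv\mid y\in Q,\ s\ge0\}$. For a convex set $K\supset U$ and $0<t\le t_0$ put
$$b_K^t(y)=\sup\{s\mid y+sv\in K\cap D_t\}.$$
This function is concave on $U\cap v^\perp$, with values in $[0,C_0\ell_t]$. On $Q$ it is therefore $C\ell_t$-Lipschitzian. It is also at least $\rho/2$ there. Norms of functions below are taken over $Q$.

The next theorem controls slopes, as the isoperimetric inequality of Fusco and Julin [8] does. Figalli, van Hintum and Tiba [7] proved sharp stability for the symmetric difference. Their proof also uses tubes issuing from a ball and truncations at dyadic levels.

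**Theorem 2.1** *Let $K_0,K_1\supset U$ be convex, let $r\ge0$, and suppose that*
$$\mathbf P(K_{1/2})\le\tfrac12\mathbf P(K_0)+\tfrac12\mathbf P(K_1)+r,\qquad\mathbf P(K_0\triangle K_1)\le u.$$
*Then the functions $w_t=b^t_{K_0}-b^t_{K_1}$ satisfy*
$$\int_0^{t_0}\ell_t^{-1}\|\nabla w_t\|_1^2\,dt\le C(r+u^2).$$

**Proof.** Put
$$g_t=b^t_{K_{1/2}}-\tfrac12(b^t_{K_0}+b^t_{K_1})\ge0,\qquad G=\int_0^{t_0}\!\int_Qg_t\,dy\,dt.$$

*Step 1.* We show that on every segment $J\subset Q$,
$$\Big(\int_J|w_t'|\Big)^2\le C\ell_t\int_Jg_t.\tag{2.3}$$
Omit the index $t$ and put $\sigma=b_{K_0}+b_{K_1}$. Let $z>0$ and $y\pm z\in J$. For both choices of sign,
$$2b_{K_{1/2}}(y)\ge b_{K_0}(y\pm z)+b_{K_1}(y\mp z).$$
Taking the larger right side gives
$$4g(y)\ge|w(y+z)-w(y-z)|-[2\sigma(y)-\sigma(y+z)-\sigma(y-z)].$$

Put $\zeta(y)=\sigma'(y-z)-\sigma'(y+z)$. By concavity the square bracket is at most $z\zeta(y)$, and $w'$ oscillates by at most $\zeta(y)$ on $[y-z,y+z]$. Thus $2z|w'|\le4g+3z\zeta$ almost everywhere.

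Now $\int\zeta\le Cz\ell_t$. The points within $z$ of the ends of $J$ contribute at most $Cz\ell_t$ to $\int_J|w'|$. So for every $z>0$,
$$\int_J|w'|\le\frac2z\int_Jg+Cz\ell_t.$$
Minimizing over $z$ gives (2.3).

Integration over coordinate lines and the Cauchy–Schwarz inequality give $\|\nabla w_t\|_1^2\le C\ell_t\int_Qg_t$. It remains to prove $G\le C(r+u^2)$.

*Step 2.* Cutting successively along the base and the sides of $\Pi_v$ divides its complement into $2m-1$ convex sets Γ. Each satisfies $\mathbf P(\Gamma\cap U)\ge c$. With $a_i=\mathbf P(K_i\cap\Gamma)$, log-concavity gives
$$\mathbf P(K_{1/2}\cap\Gamma)\ge\sqrt{a_0a_1}\ge\tfrac12(a_0+a_1)-Cu^2.$$
Subtracting these inequalities from the hypothesis, we get
$$\mathbf P(K_{1/2}\cap\Pi_v)-\tfrac12\mathbf P(K_0\cap\Pi_v)-\tfrac12\mathbf P(K_1\cap\Pi_v)\le r+Cu^2.\tag{2.4}$$

Write $p=\int_0^{t_0}1_{D_t}\,dt+(p-t_0)_+$. The first term contributes exactly $G$ to the left side of (2.4). For the second term put
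$$\Psi_y(b)=\int_0^b(p(y+sv)-t_0)_+\,ds.$$
For $s\ge\rho/2$ the slope of the concave function $\ln p(y+sv)$ is at most $(2/\rho)\ln(C_0/t_0)$. Hence $\Psi_y(b)-Cb^2$ is concave on the interval where $b\ge\rho/2$ and $y+bv\in D_{t_0}$. Since $\Psi_y$ is also nondecreasing,
$$\Psi_y(b^{t_0}_{K_{1/2}})-\tfrac12\Psi_y(b^{t_0}_{K_0})-\tfrac12\Psi_y(b^{t_0}_{K_1})\ge-Cw_{t_0}(y)^2.$$
Therefore
$$G\le r+Cu^2+C\|w_{t_0}\|_2^2.\tag{2.5}$$

*Step 3.* Let $t_0/2\le t\le t_0$, and divide $Q$ into cubes $Q'$ of side $s$. By the Efron–Stein inequality, the variance of a function on a cube is at most the sum of its mean variances along the coordinate lines. By (2.3), the variance of $w_t$ on a segment $J$ is at most $C\int_Jg_t$. Writing $\bar w_{Q'}$ for the mean of $w_t$ on $Q'$, we obtain
$$\int_{Q'}(w_t-\bar w_{Q'})^2\le Cs\int_{Q'}g_t.$$
Summing over the cubes gives
$$\|w_t\|_2^2\le Cs\int_Qg_t+s^{1-m}\|w_t\|_1^2.$$

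Here $\|w_t\|_1\le u/t$. Also $|w_{t_0}|\le|w_t|$, because passing from $t$ to $t_0$ truncates both functions $b$ at the same height. Averaging over $t$ yields
$$\|w_{t_0}\|_2^2\le CsG+Cs^{1-m}u^2.$$
The quantity $G$ is finite. If $s$ is a sufficiently small constant, (2.5) now gives $G\le C(r+u^2)$. ∎

### 2.4 Entropy of nearly optimal solutions

**Lemma 2.2** *Let $T\subset S_r\cap X_U$ have $d$-diameter at most $u$, where $16r\le u\le1$. Then $T$ can be divided into at most $e^{Ck(u)}$ parts of diameter at most $u/2$, where*
$$k(u)=\ln^{m+1}(2/u)+\min\{n,(\sqrt r/u)^{m-1}\}.$$

**Proof.** We give one division for each term of the minimum.

*First division.* The set $S=S_r\cap X_U$ is convex. Let $V(x,s)$ denote its closed $d$-balls. They have positive volume in the affine hull of $S$. For $y\in V(x,3u)$, joint concavity, Lemma 2.1 and (2.1) give
$$d(x,(1-\eta)x+\eta y)\le C\eta u+r\le u/8,$$
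provided η is a small constant. Hence $\operatorname{vol}V(x,u/8)\ge\eta^n\operatorname{vol}V(x,3u)$.

Take points $x_i\in T$ at mutual distances greater than $u/4$. The balls $V(x_i,u/8)$ are disjoint and lie in $V(x_1,2u)$, which lies in each $V(x_i,3u)$. So there are at most $\eta^{-n}$ such points. A maximal family gives the division.

*Second division.* For $j\ge1$ let $I_j=[2^{-j}t_0,2^{1-j}t_0]$. Choose a set $E_j$ of at most $Cj^{m-1}$ directions such that the sets $\Pi_v$, $v\in E_j$, cover $D_{2^{-j}t_0}$. For $v\in E_j$ put
$$\Phi_{jv}(x)=\int_{I_j}b^t_{H(x)}\,dt.$$
At any point of $Q$, the difference $b^t_{H(x)}-b^t_{H(y)}$ does not change sign as $t$ varies. Therefore
$$\|\Phi_{jv}(x)-\Phi_{jv}(y)\|_1=\int_{I_j}\operatorname{vol}\big((H(x)\triangle H(y))\cap D_t\cap\Pi_v\big)dt\le\min\{d(x,y),Cj2^{-j}\}.$$
Since $p\le C\min(p,t_0)$, we also have
$$d(x,y)\le C\sum_j\sum_{v\in E_j}\|\Phi_{jv}(x)-\Phi_{jv}(y)\|_1.$$
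The terms with $j>j_0=C\ln(2/u)$ contribute at most $u/4$. So it is enough that, on each part, every $\Phi_{jv}$ with $j\le j_0$ has diameter at most $\eta_j=cuj^{-m-1}$.

Fix $y\in T$. For $x\in T$, Theorem 2.1 applies to $H(x)$ and $H(y)$, because their half-sum lies in $H((x+y)/2)$ and so has measure at most $F(x^*)$. By the Cauchy–Schwarz inequality, $\phi=\Phi_{jv}(x)-\Phi_{jv}(y)$ satisfies
$$\|\phi\|_1\le u,\qquad\|\nabla\phi\|_1\le\gamma_j:=C(j2^{-j})^{1/2}(\sqrt r+u).$$

By the $L^1$ Poincaré inequality, φ is within $\eta_j/4$ of the step function formed by its means on a grid of $q_j\le C(1+\gamma_j/\eta_j)^{m-1}$ cubes. These step functions lie in a ball of radius $u$ in a space of dimension $q_j$. That ball is covered by $(12u/\eta_j)^{q_j}$ balls of radius $\eta_j/4$.

Take the common refinement of the resulting divisions over all $j\le j_0$ and $v\in E_j$. The logarithm of its size is at most
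$$C\sum_{j\le j_0}j^{m-1}\ln(2j)\,(1+\gamma_j/\eta_j)^{m-1}\le C\big(j_0^{m+1}+(\sqrt r/u)^{m-1}\big).\qquad∎$$

**Corollary 2.1** *For dyadic $r\le1$,*
$$\sum_{r\le u\le1}\sqrt{u\mathcal H(r,u)}\le C+C\min\big\{r^{(3-m)/4},\ r^{1/4}n^{(m-2)/(2m-2)}\big\}.$$

**Proof.** Apply Lemma 2.2 repeatedly in each $X_U$, from diameter 1 down to diameter $16u$. This gives $\mathcal H(r,u)\le C\sum_{u\le s\le1}k(s)$. After exchanging the order of summation, the sum in question is at most $C\sum_{r\le s\le1}\sqrt{sk(s)}$.

The logarithmic part of $k$ contributes a constant. The terms $(r^{(m-1)/2}s^{2-m})^{1/2}$ decrease geometrically in $s$, starting from $r^{(3-m)/4}$. The terms $(sn)^{1/2}$ increase geometrically. The two sequences cross at $s=\sqrt r\,n^{-1/(m-1)}$, which gives the second bound. ∎

## 3 Approximation of the feasible set

We now use observations to replace $X$ by a finite list that contains a good solution. Sections 3.1 and 3.2 require only (A1) and (A2).

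### 3.1 Cutting strategies

Put $u_0=\Lambda/\sqrt n$ and, for $0<u\le1$,
$$\kappa(u)=\begin{cases}\Lambda^2/u^2,&u\ge u_0,\\ n\ln^2(eu_0/u),&u<u_0.\end{cases}$$
Then $1\le\kappa(u)\le\Lambda^2/u^2$, and
$$\sum_{r\le u\le1}\sqrt{u\kappa(u)}\le C\min\{\Lambda r^{-1/2},(\Lambda\sqrt n)^{1/2}\}.\tag{3.1}$$

A *cut* is a pair $(g,\lambda)$ with $|g|\le\Lambda$ and $\lambda\ge u$. Its *price* is $1+2\ln(\lambda/u)$. A *strategy* proposes a point $x_t\in X$ as a function of the first $t-1$ cuts. A finite sequence of cuts is *consistent* if some $x\in X$ satisfies $\langle g_t,x-x_t\rangle\ge\lambda_t$ for all $t$.

We use the relaxation method [17] and a Gaussian version of the centre of gravity method [13]. Three known facts are needed.

- A half-space containing the barycentre of a log-concave probability measure has measure at least $1/e$ [14].
- Conditioning $N(0,s^2I)$ on a convex set leaves the variance in every direction at most $s^2$ [4].
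- The centred Gaussian measure of an intersection of symmetric slabs is at least the product of their measures [20].

**Lemma 3.1** *For each $u\in(0,1]$ there is a strategy for which every consistent sequence has total price at most $C_1\kappa(u)$, where $C_1\ge1$ is absolute.*

**Proof.** Let $u\ge u_0$. Put $x_1=0$, and let $x_{t+1}$ be the projection of $x_t+\lambda_tg_t/\Lambda^2$ on $X$. Each step decreases $|x_t-x|^2$ by at least $\lambda_t^2/\Lambda^2$. Hence $\sum\lambda_t^2\le\Lambda^2$, and the claim follows from $1+2\ln s\le s^2$.

Let $u<u_0$. Put $\gamma=N(0,I/n)$ and $M_0=\mathbb R^n$. Let $z_t$ be the barycentre of γ restricted to $M_{t-1}$, and propose its projection $x_t$ on $X$. (If $\gamma(M_{t-1})=0$, propose 0 from then on.) Let $\nu_t$ be the unit vector along $z_t-x_t$, or zero if these points coincide. On receiving the cut, put
$$a_t=g_t-\Lambda\nu_t,\qquad M_t=M_{t-1}\cap\{z\mid\langle a_t,z-z_t\rangle\ge\lambda_t/2\}.$$

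We have $|a_t|\le2\Lambda$ and $\langle\nu_t,x-x_t\rangle\le0$. For a consistent sequence it follows that
$$\langle a_t,x-z_t\rangle\ge\lambda_t+\langle g_t,x_t-z_t\rangle+\Lambda|z_t-x_t|\ge\lambda_t.$$
So after $T$ cuts, $M_T\supset x+V$, where $V=\{z\mid|\langle a_t,z\rangle|\le u/2,\ t\le T\}$.

Let $\gamma'=N(0,(u/8\Lambda)^2I)$. Each slab defining $V$ has $\gamma'$-measure at least $0.95$. We use in turn the symmetry of $V$ with $|x|\le1$, a comparison of the two densities, and the third fact:
$$\gamma(M_T)\ge e^{-n/2}\gamma(V)\ge e^{-n/2}\Big(\frac u{8u_0}\Big)^n\gamma'(V)\ge e^{-n/2}\Big(\frac u{8u_0}\Big)^n0.95^T.$$
In particular, by induction, the case $\gamma(M_{t-1})=0$ does not occur for a consistent sequence.

The first two facts and Chebyshev's inequality give
$$q_t:=\gamma(M_t)/\gamma(M_{t-1})\le\min\{1-1/e,\ 16u_0^2/\lambda_t^2\}.$$
Thus $\sum\ln(0.95/q_t)\le n/2+n\ln(8u_0/u)$, and every term of this sum exceeds $0.4$. Both $T$ and $\sum\ln(1/q_t)$ are therefore at most $Cn\ln(eu_0/u)$. Finally, the price of cut $t$ is at most $1+\ln(1/q_t)+2\ln(4u_0/u)$. ∎

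### 3.2 Lists generated by cuts

We enumerate the moments at which a strategy could be corrected. This device is used by Ben-David, Pál and Shalev-Shwartz [2]. Building a list from one sample and choosing from it with another follows Hopkins et al. [9]. Here the prices and assumption (A2) remove the logarithm that a plain enumeration would produce.

**Lemma 3.2** *For $0<u\le1$, one can construct from $M$ observations a finite set $Y\subset X$ such that*
$$\mathbf E|Y|\le e^{C_1\kappa(u)+2uM},\qquad\mathbf E\min_{y\in Y}d^+(x,y)\le u+C_1\kappa(u)/M\quad\text{for each }x\in X.$$

**Proof.** A *path* reads the observations in order and keeps a current proposal $y$ of the strategy from Lemma 3.1. At $\omega_i$ it may do nothing. If $f(y,\omega_i)\le-u$, it may instead submit the cut $(g,-f(y,\omega_i))$, where $g$ is a fixed measurable selection of the supergradient of $f(\cdot,\omega_i)$ at $y$. Let $Y$ consist of the final proposals of all paths of total price at most $C_1\kappa(u)$.

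By (A2), for each $y\in X$,
$$\mathbf E\big[u^2f(y,\omega)^{-2};\ |f(y,\omega)|\ge u\big]\le u^2\int_u^\infty2t^{-3}\cdot t\,dt=2u.$$
So each observation multiplies the expected sum of $e^{-\text{total price}}$ over all paths by at most $1+2u$. This proves the first bound.

Fix $x$. Consider the path that submits a cut exactly when $f(y,\omega_i)\le-u$ and $f(x,\omega_i)\ge0$. By concavity its cuts are consistent. It therefore makes at most $C_1\kappa(u)$ cuts, and all its proposals belong to $Y$.

Let $y_i$ be its proposal before $\omega_i$ is read. By (A2), the conditional probability of a cut at that moment is at least $d^+(x,y_i)-u$. Hence
$$\sum_{i\le M}\mathbf E[d^+(x,y_i)-u]\le C_1\kappa(u),$$
which proves the second bound. ∎

**Corollary 3.1** *If $r\le u\le1$, then $\mathcal H(r,u)\le C\kappa(u)$.*

**Proof.** Take $M=\lceil C_1\kappa(u)/u\rceil$. By Markov's inequality and (2.1), each $x\in S_r$ is within $9u$ of $Y$ with probability at least $1/2$. Points more than $18u$ apart need different elements of $Y$. So such a separated family has at most $2\mathbf E|Y|\le e^{C\kappa(u)}$ members, and a maximal one is a net. ∎

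### 3.3 Lists generated by convex sets

We use Bronshtein's theorem [5] in its bracketing form (see [11], Lemma 3). For $0<\eta<1$ there are at most $\exp(C\eta^{-(m-1)/2})$ sets with the following property: every convex subset of the unit ball contains one of them, and exceeds it by at most the fraction η of the volume of the ball.

**Lemma 3.3** *Assume (A1)–(A3), $m\ge3$ and $N^{-1/2}\le\epsilon\le h\le1$. From $N$ observations one can construct a random set $Y\subset X$ with*
$$\mathbf E\min_Y\Delta\le C\epsilon,\qquad\ln|Y|\le Ch^{-(m-1)/2}+n\ln(h/\epsilon)+\ln(2/\epsilon).$$

**Proof.** Standardize ω by the empirical mean and covariance. By (2.2) and Chebyshev's inequality, with probability at least $1-C/N$ these are within $1/2$ of $0$ and $I$ in the coordinates of Section 2.2. On that event (2.2) holds in the empirical coordinates, with a larger $C_0$. The complementary event contributes at most $C/N\le C\epsilon$ to the expected error. If the empirical covariance is singular, put $Y=\{0\}$.

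For a convex set $K$ and $j=1,2,\dots$, approximate $K\cap\{|\omega|\le j\}$ from inside with relative accuracy $\eta_j=che^{j/(2C_0)}$. Use the empty set when $\eta_j\ge1$. For small $c$, the union $W\subset K$ of these approximations satisfies
$$\mathbf P(K\setminus W)\le C\sum_je^{-j/C_0}j^m\eta_j\le\delta h/2.$$
There are at most $\exp(Ch^{-(m-1)/2})$ possible sets $W$.

Put $\eta=\epsilon/h$. From each nonempty convex set $X_W=\{x\in X\mid W\subset H(x)\}$ draw $\lceil\eta^{-n}/\epsilon\rceil$ independent uniform points. These points, together with 0, form $Y$.

Let $W$ correspond to $H(x^*)$. With probability at least $1-e^{-1/\epsilon}\ge1-\epsilon$, some drawn point has the form $(1-\eta)x^*+\eta y$ with $y\in X_W$. Since $\mathbf P(W)\ge\delta/2$, the set $W$ meets $D_{t_0}$. By Lemma 2.1, the error of that point is at most
$$C\eta\,d^+(x^*,y)\le C\eta h=C\epsilon.\qquad∎$$

## 4 Optimization of the probability function from observations

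### 4.1 Problem formulation

A *rule* knows $X$, $f$ and the constants in the assumptions. It receives $N$ independent observations from $\mathbf P$ and returns a possibly randomized point $\hat x\in X$. For given $n,m,\Lambda,\alpha,\delta$, the minimax error is
$$\mathcal E_N=\sup_{X,f,B,L,R}\ \inf_{\hat x}\ \sup_{\mathbf P}\ \mathbf E\,\Delta(\hat x),$$
where the suprema are subject to (A1)–(A3). Every stochastic quasi-gradient method that uses $N$ observations is a rule, whatever its kernel, smoothing widths and step sizes.

### 4.2 Selection method

Let $F_N(x)$ be the fraction of $N$ observations that lie in $H(x)$. For a dyadic $\epsilon\in[N^{-1/2},1]$ and $A\ge1$, consider the condition
$$\sum_{r\le u\le1}\sqrt{u\mathcal H(r,u)}\le A\sqrt{Nr\epsilon}\qquad\text{for all dyadic }r\in[\epsilon,1].\tag{4.1}$$
The next lemma is a standard localized chaining argument; compare Massart and Nédélec [16].

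**Lemma 4.1** *Assume (4.1). Let $Y\subset X$ be a fixed set with $\ln|Y|\le AN\epsilon$, and put $\Delta_Y=\min_Y\Delta$. Then*
$$\mathbf E\max_{y\in Y}\Big[\Delta(y)-4\big(\max_YF_N-F_N(y)\big)\Big]\le C_A(\epsilon+\Delta_Y),$$
*where $C_A$ depends only on $A$.*

**Proof.** Put $Z=F_N-F$. By Bernstein's inequality, with probability at least $1-2e^{-s}$,
$$|Z(x)-Z(y)|\le2\sqrt{d(x,y)s/N}+2s/N.$$

Fix a dyadic $r\ge\epsilon$ and put $t=\sqrt{r/\epsilon}$. Take smallest $18u$-nets $T_u$ of $S_r$ for $r\le u\le1$. The net $T_1$ is a single point. Link each point of $Y\cap S_r$ to a nearest point of $T_r$, and use $s=\ln|Y|+t$ for these links. For $u<1$, link each point of $T_u$ to a nearest point of $T_{2u}$, and use $s=\mathcal H(r,u)+\ln(1/u)+t$. All the link inequalities hold with probability at least $1-4e^{-t}$.

Add the inequalities along a chain. Condition (4.1) bounds $\sum\sqrt{u\mathcal H/N}$ by $A\sqrt{r\epsilon}$, and it also gives
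$$\sum\mathcal H/N\le r^{-1}\Big(\sum\sqrt{u\mathcal H/N}\Big)^2\le A^2\epsilon.$$
The remaining terms total at most $C_At\epsilon=C_A\sqrt{r\epsilon}$, because $1/N\le\epsilon^2$. So on this event $Z$ oscillates by at most $C_A\sqrt{r\epsilon}$ on $Y\cap S_r$.

Let $r\ge r_0:=\max(C'_A\epsilon,8\Delta_Y)$, with $C'_A$ large enough that this oscillation is at most $r/8$. Every $y\in Y$ with $r/2<\Delta(y)\le r$ then has $\max_YF_N-F_N(y)\ge r/4$, so its bracket is nonpositive. The required expectation is therefore at most
$$r_0+\sum_{r\ge\epsilon}4re^{-\sqrt{r/\epsilon}}\le r_0+C\epsilon.\qquad∎$$

The *selection method* builds a list $Y$ from one half of the sample. It then maximizes over $Y$ the empirical probability computed from the other half.

**Theorem 4.1** *The selection method has expected error at most $C\bar\epsilon$ in each of the following cases.*

*(i) Under (A1) and (A2), with $\bar\epsilon=\min(\epsilon_1,\epsilon_2)$ and $C$ absolute.*

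*(ii) Under (A1)–(A3) and $m\ge3$, with $\bar\epsilon=N^{-1/2}+\min(\epsilon_3,\epsilon_4)$ and $C=C(m,\delta)$.*

*In both cases, any measurable maximizer of $F_N$ over the whole of $X$ has expected error at most*
$$C\big(\bar\epsilon+n\ln(3\Lambda N)/N\big).$$

**Proof.** At the cost of a constant, we may suppose that each half has $N$ observations. We may also suppose $\bar\epsilon\le1$. Take a dyadic $\epsilon\in[\bar\epsilon,2\bar\epsilon)$. In both cases $\epsilon\ge N^{-1/2}$.

It suffices to verify (4.1) and to build a list with
$$\mathbf E\Delta_Y\le C\epsilon,\qquad\mathbf E|Y|\le e^{CN\epsilon}.$$
Indeed, $\ln(1/\epsilon)\le N\epsilon$, so $\ln|Y|\le(C+1)N\epsilon$ except with probability ε. Lemma 4.1 then applies conditionally on $Y$.

(i) Corollary 3.1 and (3.1) give (4.1). Taking $r=\epsilon$ in (3.1) also gives $\kappa(\epsilon)\le CN\epsilon$. Lemma 3.2 with $u=\epsilon$, $M=N$ and $x=x^*$ supplies the list.

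(ii) Corollary 2.1 gives (4.1). If $\epsilon\ge\epsilon_3$, use Lemma 3.3 with $h=\epsilon$, noting that $\epsilon^{-(m-1)/2}\le N\epsilon$.

Otherwise $\epsilon_4\le\epsilon<\epsilon_3$. This forces $n<N^{(m-1)/(m+1)}$, so $h=n^{-2/(m-1)}$ exceeds ε. The inequality $\epsilon\ge\epsilon_4$ reads $N\epsilon\ge n\sqrt{h/\epsilon}$. Lemma 3.3 with this $h$ therefore gives $\ln|Y|\le CN\epsilon$.

For the last statement, increase ε so that it is also at least $n\ln(3\Lambda N)/N$. We may again suppose $\epsilon\le1$, and (4.1) is preserved. Let $Y$ be a Euclidean $\epsilon/\Lambda$-net of $X$ with $|Y|\le(3\Lambda/\epsilon)^n\le e^{N\epsilon}$. Then $\Delta_Y\le\epsilon$.

Let ξ be the largest empirical frequency of the sets $\{|f(y,\cdot)|\le\epsilon\}$, $y\in Y$. By (A2), $\mathbf Ee^{N\xi}\le|Y|e^{2N\epsilon}$, so $\mathbf E\xi\le3\epsilon$. If $x$ maximizes $F_N$ and $y$ is its nearest net point, then
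$$\max_YF_N-F_N(y)\le\xi,\qquad\Delta(x)\le\Delta(y)+\epsilon.$$
Lemma 4.1 completes the proof. ∎

### 4.3 Lower bounds

We use Assouad's lemma in the following form (Tsybakov [21], Chapter 2). Let measures $\mathbf P_\theta$, $\theta\in\{-1,1\}^k$, satisfy
$$\Delta_\theta(x)\ge\gamma\,\#\{i\mid\theta_ix_i\le0\}.$$
Suppose that changing one sign of θ gives Kullback–Leibler divergence at most $C/N$. Then every rule has expected error at least $\gamma ke^{-C}/4$ for some θ.

Fix $\beta\in(0,1]$ with $1/(m+\beta)\ge\alpha$, taking $\beta=1$ when $\alpha=0$. Unused coordinates of $x$ are set to zero.

The first construction is an instance of Example 1.2. Perturbation of disjoint caps of a ball is a familiar device in density estimation [10, 11]. Here opposite caps compete for one decision variable, and the unknown sign determines in which of them a corner of the density is cut off.

**Lemma 4.2** *Let $m\ge3$. There are $c_m>0$ and $c=c(m,\alpha)>0$ such that $\mathcal E_N\ge c\,aw$ whenever*
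$$1\le k\le n,\quad0<a\le\tfrac12,\quad0<w\le c_m\,a\,k^{-2/(m-1)},\quad w\sqrt k\le\Lambda,\quad Na^2w\le k.$$

**Proof.** Let Ω be the unit ball and $h=c_mk^{-2/(m-1)}$, so that $w\le ah$. For small $c_m\le1/(8m)$ there are unit vectors $v_1,\dots,v_k$ for which the $2k$ caps $\{\omega\in\Omega\mid\pm\langle v_i,\omega\rangle>1-2h\}$ are disjoint. With a small constant $c_1\le1/(14m)$ put
$$X=[-c_1w,c_1w]^k,\qquad f(x,\omega)=1-h-\max_{i\le k}|\langle v_i,\omega\rangle-x_i|.$$

Consider the convex functions
$$\psi_+(s)=\frac aw\max(0,s),\qquad\psi_-(s)=\frac aw\max\Big(0,s,\frac{s+w}2\Big).$$
They vanish for $s\le-w$ and coincide for $|s|\ge w$. On Ω define the density
$$p_\theta(\omega)=\frac1Z\Big(1-\sum_i\big[\psi_{\theta_i}(\langle v_i,\omega\rangle-1+h)+\psi_{-\theta_i}(-\langle v_i,\omega\rangle-1+h)\big]\Big)_+^\beta.$$
Each term ψ is supported in its own cap. Hence $Z$ does not depend on θ, and $\frac34\operatorname{vol}\Omega\le Z\le\operatorname{vol}\Omega$.

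*The assumptions.* The measure is $1/(m+\beta)$-concave. Since $H(x)\supset(1-2h)\Omega$, we have $F\ge3/4$.

For $t<1/5$ put $V=\{\omega\in\Omega\mid f(x,\omega)\ge-t\}$. Since $f(x,0)\ge1/2$, concavity gives $f>t$ on $(1-5t)V$. So $\{|f|\le t\}\cap\Omega$ has volume at most $5mt\operatorname{vol}\Omega$, and we can take $B=7m$. With $L=1$ and $R=2c_1w\sqrt k$, we get $BLR\le\Lambda$.

*The error.* Let $\sigma(s)$ be the area of the section of Ω at height $1-h+s$. For $|s|\le h/2$ it has order $h^{(m-1)/2}\asymp1/k$, and $|(\ln\sigma)'|\le m/h$. Put $q_\pm=\sigma\,(1-\psi_\pm)_+^\beta/Z$. All failures occur inside the caps, so
$$F(x)=1-\sum_i\varphi(\theta_ix_i),\qquad\varphi(y)=\int_y^hq_++\int_{-y}^hq_-.$$
For $|y|\le c_1w$ and sufficiently small $c_1$,
$$\ln\frac{q_+(y)}{q_-(-y)}\ge\beta\Big(\frac{a(1-c_1)}2-ac_1\Big)-2mc_1a\ge\frac{\beta a}4.$$
Thus $-\varphi'(y)=q_+(y)-q_-(-y)\ge ca/k$. Each wrong sign therefore costs at least $\gamma=c\,aw/k$.

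*The divergence.* Changing one sign changes the density only on two slabs of total measure at most $Cw/k$. There it changes by a factor between $1-a$ and $(1-a)^{-1}$. The $\chi^2$ divergence, and hence the Kullback–Leibler divergence, is at most $Ca^2w/k\le C/N$. Assouad's lemma applies. ∎

The second construction is an instance of Example 1.1.

**Lemma 4.3** *Suppose that $\alpha=0$ or $k=1$. Then $\mathcal E_N\ge c\,\beta kaw$, with $c$ absolute, whenever*
$$1\le k\le\min(n,m),\quad0<a\le\tfrac12,\quad0<kw\le\tfrac18,\quad4wk^{3/2}\le\Lambda,\quad Na^2w\le1.$$

**Proof.** Put
$$X=[-w/2,w/2]^k,\qquad f(x,\omega)=1-w-\max_{i\le k}|\omega_i-x_i|.$$
Let the coordinates of ω be independent on $[-1,1]$. For $i\le k$ let $\theta_i\omega_i$ have the density
$$q(s)=\frac1Z\Big(1-\frac{a(2w-1-s)_+}{2w}\Big)^\beta,$$
where $1\le Z\le2$. Let the other coordinates be uniform.

The measure is log-concave, and for $k=1$ it is $1/(m+\beta)$-concave. Since $q\le1$, we can take $B=4k$, $L=1$ and $R=w\sqrt k$. Further,
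$$F(x)=\prod_i(1-\varphi(\theta_ix_i)),\qquad\varphi(y)=\int_{1-w+y}^1q+\int_{-1}^{-1+w+y}q\le2w.$$
So $F\ge3/4$. For $|y|\le w/2$,
$$-\varphi'(y)\ge\tfrac12\big(1-(1-a/4)^\beta\big)\ge\beta a/8.$$
Each wrong sign therefore costs at least $c\beta aw$. Changing one sign gives divergence at most $Ca^2w\le C/N$, and Assouad's lemma applies. ∎

### 4.4 Rate of convergence

**Theorem 4.2** *Let $0\le\alpha<1/m$ and $0<\delta\le3/4$. For all $n,N\ge1$ and $\Lambda\ge1$, the minimax error under (A1)–(A3) satisfies*
$$\mathcal E_N\asymp\begin{cases}N^{-1/2},&m\le3,\\ N^{-1/2}+\min(\epsilon_1,\epsilon_2,\epsilon_3,\epsilon_4),&m\ge4.\end{cases}$$
*The constants depend only on $m$, α and δ.*

**Proof.** For $m\ge3$ the upper bound is Theorem 4.1; note that $\epsilon_3=N^{-1/2}$ when $m=3$. For $m<3$ the rule appends independent uniform coordinates to ω, which preserves log-concavity.

Lemma 4.3 with $k=1$, $w=1/8$ and $a=1/(2\sqrt N)$ gives $\mathcal E_N\ge cN^{-1/2}$.

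It remains to treat $m\ge4$ when $\epsilon=\min(\epsilon_1,\dots,\epsilon_4)\ge N^{-1/2}$. Put
$$k=\min(n,\lceil N\epsilon\rceil),\qquad a=\frac k{4N\epsilon}\le\frac12.\tag{4.2}$$
Then
$$N\epsilon^2\le\Lambda\sqrt k,\qquad N^2\epsilon^3\le k^{2-2/(m-1)}.\tag{4.3}$$
Indeed, if $k=n$, these inequalities say that $\epsilon\le\epsilon_2$ and $\epsilon\le\epsilon_4$. If $k\ge N\epsilon$, they follow from $\epsilon\le\epsilon_1$ and $\epsilon\le\epsilon_3$.

Take $w=c_2\epsilon/a$. By (4.3),
$$w\sqrt k\le4c_2\Lambda,\qquad w/a\le16c_2k^{-2/(m-1)},\qquad Na^2w=c_2k/4.$$
For small $c_2$, Lemma 4.2 applies and gives $\mathcal E_N\ge c\epsilon$. ∎

**Theorem 4.3** *Let $\alpha=0$, $m\ge n$ and $1\le\Lambda\le\sqrt n$. Then, with absolute constants,*
$$\mathcal E_N\asymp\min(1,\epsilon_1,\epsilon_2).$$

**Proof.** The upper bound is Theorem 4.1(i). Put $\epsilon=\min(1,\epsilon_1,\epsilon_2)\ge N^{-1/2}$ and define $k,a$ by (4.2). The first inequality of (4.3) holds as before. Also $N\epsilon^2\le k$, because $\Lambda\le\sqrt n$ and $\epsilon\le1$. So $w=\epsilon/(32ak)$ satisfies the conditions of Lemma 4.3, which gives $\mathcal E_N\ge c\epsilon$. ∎

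In the setting of Theorem 4.3, the sample size needed for a small error ε thus has order $\epsilon^{-2}\min(\Lambda\sqrt n,\Lambda^2/\epsilon)$.

**Corollary 4.1** *Fix $m\ge5$, α, δ and Λ, and put $\mu=(m-2)/(m-1)$. Then*
$$\mathcal E_N\asymp\begin{cases}N^{-1/3},&N\le n^{3/2},\\ n^{1/4}N^{-1/2},&n^{3/2}\le N\le n^{4\mu-3/2},\\ n^{2\mu/3}N^{-2/3},&n^{4\mu-3/2}\le N\le n^{4\mu},\\ N^{-1/2},&N\ge n^{4\mu}.\end{cases}$$

**Remark 4.1** Assume (A1)–(A3), and apply the method of [18] with the triangular kernel of width $\tau\le\delta/2$. The smoothed function is log-concave ([18], Lemmas 3.3–3.5). By (A2) it differs from $F$ by at most τ, and its stochastic quasi-gradient has second moment at most $\Lambda^2/\tau$. Theorem 4.3 of [18], with $\alpha=0$ and the best constant step, then gives
$$\mathbf E\Delta(\bar x)\le2\tau+\frac2\delta\,\frac\Lambda{\sqrt{\tau N}}.$$
The choice $\tau=\epsilon_1$ gives error at most $4\epsilon_1/\delta$. This bound is trivial when $\epsilon_1>\delta/2$.

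**Corollary 4.2** *Fix $m$, α, δ and Λ, and let $N\to\infty$ with $n=n(N)$. The order $N^{-1/3}$ of Remark 4.1 is the minimax order if and only if $m\ge5$ and $N=O(n^{3/2})$.*

**Proof.** Sufficiency follows from Corollary 4.1. If $m\le4$, then $\mathcal E_N=O(N^{-2/5})$. If $N/n^{3/2}\to\infty$ along a subsequence, then $\epsilon_2=o(N^{-1/3})$ along it. ∎

## 5 Conclusions

Under (A1)–(A3) we found the attainable accuracy of probability maximization for every fixed number of random factors. Five factors and a number of decision variables of order $N^{2/3}$ already make the smoothed quasi-gradient method optimal in order among all rules. Outside this range its estimate can be improved, and Theorem 4.2 gives the exact amount. Plain maximization of the empirical probability attains the minimax order up to the additive term $n\ln(3\Lambda N)/N$.

The selection method uses exponentially long lists, and we do not claim that the improved rates can be reached in polynomial time. The dependence of the constants of Theorem 4.2 on $m$, α and δ has not been determined. For $\alpha<0$ the lower bounds and Theorem 4.1(i) remain valid, but our proof of Theorem 4.1(ii) uses exponential tails. The endpoint $\alpha=1/m$, which corresponds to uniform measures, is not covered by the lower bounds.
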